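# MARKOV GAMES: SHARP HORIZON BOUNDS UNDER UNIFORM MIXING AND STRONG APERIODICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a player must look ahead in a finite two-person zero-sum Markov game with costs in $[-1,1]$. We assume that every pair of pure stationary policies mixes within $\tau$ steps, and that every state is repeated with probability at least $\rho>0$ whatever is played. The main result concerns costs that vary in time and are known $H$ steps in advance. The smallest worst-case regret per step attainable by *any* controller is
$$\Theta\big(\min\{1,\tau^2/(\rho H)\}\big)\cdot\exp\big(-\rho^{\Theta(\tau)}H\big).$$
Thus regret first falls at horizon $\tau^2/\rho$, and falls geometrically only at horizons exponential in $\tau$. For fixed costs, we show that the worst-case average cost error of the usual receding horizon control is $\Theta(1)\cdot\exp(-\Theta(\rho H/\tau^2))$. We also show that the worst-case time for nonstationary Markov policies to forget the initial state is $\rho^{-\Theta(\tau)}$. No bound depends on the number of states or actions. The upper bounds hold for $\rho\le1/2$. The lower bounds hold for $\rho\le1/20$ and $\tau$ above an absolute constant.

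**Keywords:** Markov game, receding horizon control, mixing time, ergodicity coefficient, regret

## 1 Introduction

A controller facing unknown disturbances can be modeled as the minimizer in a zero-sum Markov game whose maximizer selects the disturbances. If the whole game is too large to solve, or its future costs are not yet known, the minimizer can solve the game over the next $H$ steps, act, and solve again. Chang and Marcus [5] analyzed this receding horizon control and asked how large $H$ should be.

For average cost, they assume irreducibility and strong aperiodicity and deduce from van der Wal [13] an error of order $\eta^{(H-1)/(s-1)}$, where $s$ is the number of states and $\eta<1$ is an ergodicity coefficient. To remove $s$, they propose a condition $P\mu\le\alpha\mu$ with $\mu\geq 0$ and $\alpha<1$. Integrating against a stationary distribution shows that such a $\mu$ vanishes on recurrent states, so this does not settle the question for irreducible games. Their guiding idea is that the horizon should let the game reach stationarity. This suggests measuring it against the mixing time $\tau$ of the stationary policies.

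The obstacle is that finite horizon play is not stationary. Geometric bounds have usually come from a contraction property of nonstationary products of transition matrices. This is the approach of Federgruen *et al.* [8] for fixed costs, and of Alden and Smith [2] and Zhang *et al.* [14] for time-varying Markov decision processes (MDPs). Akian *et al.* [1] establish such a property for damped unichain games. Their time scale is $k\theta^{-k}$, where $\theta$ is of the order of the smallest positive transition probability and $k\le s$ is a combinatorial index. Gaubert and Stott [9] and Lee and Ryu [10] obtain sublinear rates without contraction, for fixed costs.

We give three pairs of matching upper and lower bounds in terms of $\tau$ and the holding probability $\rho$ alone. The lower bounds are for $\rho\le1/20$ and large $\tau$.

First, with fixed costs, the error of the receding horizon control decays geometrically on the time scale $\tau^2/\rho$, and in the worst case no faster (Theorems 3.1 and 4.1). A horizon of the order of the mixing time is therefore not enough.

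Second, mixing of the stationary policies forces mixing of the nonstationary ones, at a rate independent of $s$. The worst-case time needed is $\rho^{-\Theta(\tau)}$ (Theorems 3.2 and 4.2). So an analysis through ergodicity coefficients, as in [5], can be freed from $s$, but it loses exponentially against the first result.

Third, and mainly, both scales are intrinsic when costs vary in time. We find the minimax regret over all controllers that know the costs $H$ steps ahead (Theorems 3.3 and 4.3). It is of order one up to $H\approx\tau^2/\rho$, of order $\tau^2/(\rho H)$ up to $H=\rho^{-\Theta(\tau)}$, and geometrically small afterwards.

Several tools are borrowed. Theorem 3.1 combines the Baillon–Bruck bound [3, 7], applied to dynamic programming in [9, 10], with an error bound for the optimality equation. For MDPs, Zurek and Chen [15] bound a related condition number by the uniform mixing time. Committing to a plan for several steps is a known device in online optimization [6, 11]. To our knowledge, the state-free ergodicity bound, the examples, and the sharp rates are new.

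Section 2 sets up the model. Section 3 proves the upper bounds, Section 4 constructs games that attain them, and Section 5 discusses implementation and open questions.

## 2 Markov Game

Let $X$ be a finite state space. At $x\in X$ the minimizer and the maximizer simultaneously choose actions $a\in N(x)$ and $b\in M(x)$ from finite sets. The minimizer pays $c(x,a,b)\in[-1,1]$, and the next state has law $p(\cdot|x,a,b)$. Policies may be randomized and history dependent. We write $J_\infty(\pi,\phi)$ for the upper limit of the expected average cost under policies $\pi$ and $\phi$.

Let $\mathrm{sp}(V)=\max V-\min V$. For a stochastic matrix $P$, let $\delta(P)$ be the largest total variation distance between two of its rows. It equals the operator norm of $P$ on functions modulo constants, normed by $\mathrm{sp}$. The *overlap* of two distributions is one minus their total variation distance.

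**Assumption 2.1** *For an integer $\tau\ge1$ and a number $0<\rho\le1/2$:*

*(i) $\delta(P^\tau)\le1/2$ for the transition matrix $P$ of every pair of pure stationary policies;*

*(ii) $p(x|x,a,b)\ge\rho$ for all $x,a,b$.*

Every game meeting the average cost assumptions of [5] meets this one for some $\tau$ and $\rho$. We do not require irreducibility. Throughout, $K$ denotes an absolute constant whose value may change, and
$$n_0=\lceil350\tau^2/\rho\rceil .$$

### 2.1 Some preliminaries

With val denoting the value of a matrix game, define
$$T(V)(x)=\operatorname{val}_{a,b}\Big[c(x,a,b)+\sum_yp(y|x,a,b)V(y)\Big].$$
The difference of the values of two matrix games lies between the smallest and largest differences of their entries. Hence, for any $V$ and $V'$,
$$T(V)-T(V')=P(V-V'),\tag{1}$$
where row $x$ of $P$ is a mixture of the laws $p(\cdot|x,a,b)$. In particular, $T$ is nonexpansive for sp and for the supremum norm.

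Assumption 2.1(i) makes every pure stationary pair unichain. There is then a function $h$ with $T(h)=h+J^*_\infty$, where the constant $J^*_\infty$ is the value of the average cost game [1, Theorem 11].

We use the following result of [3, 7]. Let $S$ be a nonexpansive self-map of a convex set of diameter $D$ in a normed space, and let $v_{n+1}=\rho v_n+(1-\rho)S(v_n)$. Then
$$\|v_n-S(v_n)\|\le D/\sqrt{3n\rho(1-\rho)}.\tag{2}$$
(The published bound has $3.14\ldots$ in place of $3$.)

## 3 Receding Horizon Control

Assumption 2.1 is in force throughout this section.

### 3.1 Infinite horizon average cost

Let $V_n=T^n(0)$. A *receding $H$-horizon control* is a stationary policy $\pi_H$ that plays, at each $x$, an optimal randomized action of the matrix game defining $T(V_{H-1})(x)$. Two lemmas prepare its analysis.

**Lemma 3.1** *For every $V$, $\ \mathrm{sp}(V-h)\le8\tau\,\mathrm{sp}(T(V)-V)$.*

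**Proof:** Put $u=V-h$, $D=\mathrm{sp}(u)$ and $r=\mathrm{sp}(T(V)-V)$. After adding a constant to $V$, we may assume that $u$ has maximum $D/2$ at $x$ and minimum $-D/2$ at $y$. By (1), the function $T(V)-T(h)-u$ is nonpositive at $x$ and nonnegative at $y$. Its span is $r$, so its absolute value is at most $r$.

By (1) again, we can choose a pure action pair at each state so that the resulting matrix $P$ satisfies $Pu\ge u-r$ where $u\ge0$, and $Pu\le u+r$ where $u<0$. The positive and negative parts of $u$ then satisfy $Pu^\pm\ge u^\pm-r$ everywhere. As $u^++u^-\le D/2$,
$$P^\tau u^+(x)\ge D/2-\tau r,\qquad P^\tau u^+(y)\le D/2-P^\tau u^-(y)\le\tau r .$$
The two left sides differ by at most $\mathrm{sp}(u^+)/2=D/4$. Hence $D\le8\tau r$. ∎

**Lemma 3.2** *Replacing $V$ by $T^{n_0}(V)$ at least halves both $\mathrm{sp}(V-h)$ and $\mathrm{sp}(T(V)-V)$.*

**Proof:** We have $T=\rho I+(1-\rho)S$, where $S$ is the operator of the game with costs $c/(1-\rho)$ and transitions $(p(y|x,a,b)-\rho1_{y=x})/(1-\rho)$. Modulo constants, $S$ is nonexpansive and fixes $h$. Applying (2) to the ball of radius $\mathrm{sp}(V-h)$ around $h$ gives
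$$\mathrm{sp}\big(T^{n_0+1}(V)-T^{n_0}(V)\big)\le\frac{2\,\mathrm{sp}(V-h)}{\sqrt{3\rho n_0}}\le\frac{\mathrm{sp}(V-h)}{16\tau}.$$
Now apply Lemma 3.1 to $T^{n_0}(V)$ for the first claim and to $V$ for the second. ∎

**Theorem 3.1** *Under Assumption 2.1, for every $\pi_H$ and every policy $\phi$,*
$$J_\infty(\pi_H,\phi)-J^*_\infty\le2\cdot2^{-\lfloor(H-1)/n_0\rfloor}.$$

**Proof:** Under $\pi_H$, the expected cost of a step plus the expected change in $V_{H-1}$ is at most $\max(V_H-V_{H-1})$. Summing over time shows that this number bounds $J_\infty(\pi_H,\phi)$. The same argument for the maximizer gives $J^*_\infty\ge\min(V_H-V_{H-1})$. Finally, $\mathrm{sp}(V_{n+1}-V_n)$ is nonincreasing, starts at no more than $2$, and halves every $n_0$ steps. ∎

### 3.2 Ergodicity coefficient

The next theorem is the scrambling condition of [5, 13], with no dependence on the number of states or on the smallest transition probability.

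**Theorem 3.2** *Under Assumption 2.1, run the game twice, from any two states and under any two rules for choosing the action pairs. The two laws of the state at time $4\tau$ have overlap at least $\rho^{4\tau}/8$.*

**Proof:** Let the runs start at $x$ and $y$ and have laws $\mu$ and $\nu$ at time $4\tau$. With $Y=\{\mu>\nu\}$, the overlap is $o=\mu(Y^c)+\nu(Y)$.

Let $t_Y$ be the first time outside $Y$. By Assumption 2.1(ii), the first run satisfies $\Pr(t_Y\le4\tau)\le\rho^{-4\tau}\mu(Y^c)$. Therefore
$$E[2^{-t_Y/\tau}]\le\rho^{-4\tau}\mu(Y^c)+1/16 .$$
Minimizing the left side is a discounted MDP whose actions are the pairs $(a,b)$. So some pure stationary pair satisfies the same inequality from $x$ [12]. Under that pair, $\Pr(t_Y\le\tau)\le2\rho^{-4\tau}\mu(Y^c)+1/8$. Likewise, some pure stationary pair started at $y$ visits $Y$ by time $\tau$ with probability at most $2\rho^{-4\tau}\nu(Y)+1/8$.

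Use the first pair on $Y$ and the second on $Y^c$. The resulting matrix $P$ satisfies
$$1/2\ge P^\tau(x,Y)-P^\tau(y,Y)\ge3/4-2\rho^{-4\tau}o,$$
which is the claim. ∎

Consequently, any matrices $P_1,\dots,P_n$ of the kind appearing in (1) satisfy
$$\delta(P_1\cdots P_n)\le\delta_n:=(1-\rho^{4\tau}/8)^{\lfloor n/(4\tau)\rfloor}.\tag{3}$$

### 3.3 Time-varying cost

Now keep $p$ fixed and known, and let step $t$ have cost $c_t(x,a,b)\in[-1,1]$ for $0\le t<n$. Set $c_t=0$ for $t\ge n$. Let $T_t$ be the corresponding operator. The values $V^*_t=T_t(V^*_{t+1})$, with $V_t^*=0$ for $t\geq n$, are those of the game in which all costs are known.

An *$H$-horizon controller* is any randomized rule whose action at time $t$ depends only on the history and on $c_0,\dots,c_{t+H-1}$. Its *regret* is the supremum, over cost sequences, initial states and policies of the maximizer, of
$$E\sum_{t<n}c_t(x_t,a_t,b_t)-V^*_0(x_0).$$
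Take the infimum over controllers, divide by $n$, and take the upper limit as $n\to\infty$. We call the result $R(H)$.

**Lemma 3.3** *For every cost sequence and every $t$, $\ \mathrm{sp}(V_t^*)\le4n_0$.*

**Proof:** Let $T$ be the operator with zero costs, for which $h=0$. Each $T_t$ differs from $T$ by at most $1$, so $\|V^*_t-T^{n_0}(V^*_{t+n_0})\|_\infty\le n_0$. Lemma 3.2 gives $\mathrm{sp}(V^*_t)\le2n_0+\mathrm{sp}(V^*_{t+n_0})/2$. The claim follows by backward induction. ∎

**Theorem 3.3** *Under Assumption 2.1, for every $H\ge1$,*
$$R(H)\le K\min\Big\{1,\frac{\tau^2}{\rho H}\Big\}\exp(-\rho^{10\tau}H).$$

**Proof:** Let $k=\lceil H/2\rceil$. At each multiple $t$ of $k$, the controller computes $W_{t+H}=0$ and $W_s=T_s(W_{s+1})$ for $t\le s<t+H$. It follows an optimal policy of this subgame for $k$ steps.

Put $u=V^*_{t+k}-W_{t+k}$. Against any opponent, the expected cost of these $k$ steps plus $EV^*_{t+k}(x_{t+k})$ is at most $W_t(x_t)+\max u$. By (1), $V^*_t\ge W_t+\min u$. So these steps add at most $\mathrm{sp}(u)$ to the regret. By (1), (3) and Lemma 3.3, $\mathrm{sp}(u)\le4n_0\delta_{H-k}$. Hence
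$$R(H)\le\frac{8n_0}{H}\,\delta_{\lfloor H/2\rfloor}\le\frac{16n_0}{H}\exp\Big(-\frac{\rho^{4\tau}H}{64\tau}\Big).$$
Since $1/(64\tau)\ge\rho^{6\tau}$, this settles the case $H\ge\tau^2/\rho$. For smaller $H$, use $R(H)\le2$ and $\rho^{10\tau}H\le1$. ∎

## 4 Examples Requiring a Long Horizon

In this section $\rho\le1/20$. The examples have tokens circling a ring. Occasionally a second token appears at a random place, and one of the two is then discarded. A player with a clock can tell which token is the old one. A stationary policy cannot, so it soon loses all memory of the initial state.

### 4.1 Token games

Let $L$ be a large even integer, $q=1/L$, and $w=\lfloor\gamma L\rfloor$, where the small absolute constant $\gamma$ is fixed in Lemma 4.1. For $i\in\mathbb Z_L$, let $|i|$ be its distance from $0$. A state is either a *single* $\{i\}$ or an unordered *pair* $\{i,j\}$, with $i=j$ allowed. A *window* is an arc of $8w-1$ consecutive points.

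A *free move* advances a token by $0,1,2$ with probabilities $4\rho,1-8\rho,4\rho$. A move in *gear* $g\in\{1,2\}$ advances it by $0$ with probability $4\rho$ and by $g$ otherwise.

At a single $\{i\}$, the maximizer chooses a window. With probability $q$ there is a *split*: the next state is $\{i+1,j\}$, with $j$ uniform outside the window. Otherwise the token makes a move. The remaining rules come in two versions.

**Game I.** Moves at singles are free. At a pair, the minimizer names a token. With probability $q$ it advances by $1$ and the other disappears. Otherwise both remain. In that case, with probability $12\rho$ they advance by independent uniform elements of $\{0,1,2\}$, and with probability $1-12\rho$ both advance by $1$.

**Game II.** At every state, each player names a token and a gear. The minimizer's token moves in that gear if the two choices coincide, and freely if they do not. At a pair, a move of length $0$ leaves the state unchanged, and any other move removes the second token.

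We also allow *resets*: with a probability of at most $q$, the transition is replaced by a jump to some state. Both the probability and the state may depend on additional actions. For large $L$, all these games satisfy Assumption 2.1(ii).

**Lemma 4.1** *If $\gamma$ is small enough, then for large $L$ every stationary pair, pure or randomized, in a token game with resets has the following properties.*

*(a) $\delta(P^{4L})\le1-1/K$.*

*(b) The stationary distribution gives mass at least $1/K$ to the singles outside any given window.*

**Proof:** First remove the resets and the windows, so that new tokens are uniform on $\mathbb Z_L$. Let $B$ be the transition matrix of a move at a single under the given policies. A token advances by at most $2$, and spends on average at most $5/4$ steps at a point on each passage. Thus
$$\sum_{k<L}B^k(i,j)\le3,\qquad\sum_{k\le4L}B^k(i,j)\le12 .\tag{4}$$

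Fix an initial state and $t\in[3L,4L)$. Let $E_t$ be the event that exactly one split occurs up to time $t$, the pair it creates has ended by time $t$, and the new token is the survivor. (Between coincident tokens, decide by a fair coin.) Let $\nu_t(j)=\Pr(E_t,\ x_t=\{j\})$.

We first bound $\nu_t$ from above. A split has probability at most $q$ at any step, and the lifetime of a pair is independent of the past. So the pair ends at a given time $u$ with probability at most $q$. Independently of these times, the new token is uniform just before that last step, in which it advances by $1$ or $2$ if it survives. By (4),
$$\nu_t(j)\le\sum_{u\le t}\sum_i\frac{2q}{L}B^{t-u}(i,j)\le\frac{24}{L}.$$

We next bound its total mass from below. With probability at least $1/2$, a single $\{i\}$ is reached within $L$ steps. On the event of a split within the next $L$ steps, the position from which the first such split occurs has measure
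$$q\sum_{k<L}(1-q)^kB^k(i,\cdot)\ge\chi/4,\qquad\text{where }\chi=\frac1L\sum_{k<L}B^k(i,\cdot)\le\frac3L .$$
With probability at least $1/2$, the pair lives at most $L$ steps. Condition on its lifetime and on the increments before its last step, which do not depend on positions or actions. If the split position has law $\chi$, then at the decisive step the old token has a translated law $\chi'$, and the new token is uniform and independent of it.

Let $m(j,i)$ be the probability that the minimizer names $j$ at $\{i,j\}$. Then $m(j,i)+m(i,j)=1$, so the new token survives with probability
$$\sum_{i,j}\chi'(i)\frac1L\,m(j,i)\ge\frac13\sum_{i,j}\chi'(i)\chi'(j)m(j,i)=\frac16 .$$
No further split occurs up to time $t$ with probability at least $(1-q)^{4L}\ge4^{-4}$. Hence $\bar\nu_t=\nu_t/24$ is bounded by the uniform law and has mass at least an absolute constant $m_0>0$.

Let $\bar\nu'_t$ be the corresponding measure for another initial state, and consider a second split at step $t+1$. Because pairs are unordered, in both runs the resulting measure dominates the image of $q\,\bar\nu_t\otimes\bar\nu'_t$ under $(i,j)\mapsto\{i+1,j+1\}$. These events are disjoint for the $L$ values of $t$. By the Markov property, the laws at time $4L$ have overlap at least $m_0^2$.

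Restoring the windows changes each law up to time $4L$ by at most $4L\cdot q\cdot8\gamma=32\gamma$ in total variation. Restoring the resets leaves a law that dominates $4^{-4}$ times the previous one. So the overlap is at least $4^{-4}(m_0^2-64\gamma)$. Similarly, from every initial state, the singles outside a given window have mass at least $4^{-4}(m_0-40\gamma)$ at time $3L$. Taking $\gamma=m_0^2/128$ proves (a), and averaging over a stationary initial state proves (b). ∎

By (a), for every large $\tau$ we can choose $L$ so that Assumption 2.1 holds and $\tau/K\le w\le L\le\tau$. We fix such an $L$.

### 4.2 Infinite horizon average cost

Consider Game I without resets or running costs, and with terminal cost $u_0(\{i\})=|i|$, $u_0(\{i,j\})=|i|+|j|$. Let $u_n$ be its $n$-step value, and put
$$f_n(\xi)=u_n(\{\xi-n\}),\qquad U_n(\xi,\eta)=u_n(\{\xi-n,\eta-n\}).$$

**Lemma 4.2** *The function $f_n(\xi)$ is a nondecreasing function of $|\xi|$, and*
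$$f_n(w)-f_n(0)\ge\lambda^nw/2,\qquad\text{where }\lambda=1-60\rho/w^2 .$$

**Proof:** Let $Af(\xi)$ be the mean of $f$ over $\xi-1,\xi,\xi+1$, and let $\beta=12\rho(1-q)$. Let $\bar U_n(\xi)$ be the mean of $U_n(\xi,\eta)$ over $|\eta|\ge4w$. We claim that $f_n$ and $U_n$ are nondecreasing functions of the absolute value of each argument, and that
$$\begin{aligned}f_{n+1}&=(1-q-\beta)f_n+\beta Af_n+q\bar U_n,\\U_{n+1}&=(1-q-\beta)U_n+\beta(A\otimes A)U_n+q\min\{f_n(\xi),f_n(\eta)\}.\end{aligned}\tag{5}$$
Indeed, monotonicity at stage $n$ makes the window centered at $\eta=0$ optimal, which gives (5). Every operation in (5) preserves monotonicity.

So the differences $g_n(j)=f_n(j+1)-f_n(j)$ and $G_n(j,\eta)=U_n(j+1,\eta)-U_n(j,\eta)$ are nonnegative for $0\le j<L/2$. They equal $1$ when $n=0$.

Let $s(j)=\sin(\pi j/w)$, with $\pi$ here the usual constant. Then $As=\omega s$ with $1-4/w^2\le\omega\le1$. Define $e$ on $\mathbb Z_L$ by
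$$(q+\beta\omega)e=\beta\omega Ae+q1_{|\eta|\ge w}.$$
Thus $e(\eta)$ is the probability that the walk with matrix $A$, started at $\eta$ and run for a geometric number of steps of mean $\beta\omega/q$, ends at distance at least $w$ from $0$. Chebyshev's inequality gives $e(\eta)\ge1-\beta/(qw^2)$ for $|\eta|\ge4w$.

We show by induction that, for $0\le j\le w$,
$$g_n(j)\ge\lambda^ns(j),\qquad G_n(j,\eta)\ge\lambda^ns(j)e(\eta).$$
This is clear for $n=0$, and for $j=0$ or $w$. Let $0<j<w$. The difference of the minimum in (5) is at least $g_n(j)1_{|\eta|\ge w}$. Therefore
$$\begin{aligned}g_{n+1}(j)&\ge\lambda^ns(j)\big[1-\beta(1-\omega)-\beta/w^2\big],\\G_{n+1}(j,\cdot)&\ge\lambda^ns(j)\big[(1-q-\beta)e+\beta\omega Ae+q1_{|\eta|\ge w}\big]=\lambda^ns(j)\big[1-\beta(1-\omega)\big]e .\end{aligned}$$
Both scalar factors in brackets are at least $1-5\beta/w^2\ge\lambda$, which completes the induction. Finally, $\sum_{j<w}s(j)=\cot(\pi/2w)\ge w/2$. ∎

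**Theorem 4.1** *Let $\rho\le1/20$, $\tau\ge K$ and $H\ge1$. There are a game satisfying Assumption 2.1 and an optimal stationary policy $\phi^*$ of the maximizer such that every receding $H$-horizon control satisfies*
$$J_\infty(\pi_H,\phi^*)-J^*_\infty\ge K^{-1}\exp(-K\rho H/\tau^2).$$

**Proof:** Let $x^*$ be a state minimizing $u_{H-1}$, and let $c_0=q\lambda^{H-1}w/8$. We add actions to Game I. At each single, the minimizer either *buys* or *passes*, and the maximizer, besides choosing a window, either *permits* or *forbids*. A purchase takes place surely if she buys and he permits, and with probability $\epsilon$ if she buys and he forbids. It costs her a fee $c_0$ and causes a reset to $x^*$ with probability $q$.

Let the cost of a step be the expected fee plus the expected change in $u_0$. This is at most $6$ in absolute value, and dividing by $6$ affects only $K$. The changes in $u_0$ telescope, so the average cost is the average fee. Hence $J^*_\infty=0$, and every policy of the maximizer is optimal.

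If $\epsilon=0$, either player can prevent a purchase, so induction gives $V_n=u_n-u_0$. For $\epsilon>0$, consider the matrix game defining $T(V_{H-1})$ at a single $\{i\}$ with $|i+H|>w$. Against any action of the maximizer, the entry for buying minus the entry for passing is $1$ or $\epsilon$ times
$$c_0+q\big(v(x^*)-Ev(x')\big).$$
Here $v=V_{H-1}+u_0$, and $x'$ is the next state in the absence of a purchase.

As $\epsilon\to0$, $v$ tends to $u_{H-1}$. With probability $1-q\ge1/2$, the state $x'$ is a single at which $u_{H-1}\ge f_{H-1}(w)$. By Lemma 4.2 and the choice of $x^*$, the limit of the displayed quantity is at most $c_0-q\lambda^{H-1}w/4<0$.

So for small $\epsilon>0$, buying strictly dominates passing at all these singles, and every $\pi_H$ buys there. Let $\phi^*$ always permit, with any fixed window. By Lemma 4.1(b), the average fee is at least $c_0/K$. ∎

### 4.3 Ergodicity coefficient

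We turn to Game II and set
$$\theta=5\rho,\qquad\alpha=12\rho/w^2,\qquad\zeta=1000\alpha,\qquad H_0=\theta^{-w}/100 .$$
For large $L$ we have $\theta^w\le\alpha$ and $\zeta\le q$. Also $\theta\le\min\{1/4,\rho^{1/3}\}$. We give the minimizer one more option: at any step she may name a *target* state, which causes a reset to it with probability $\zeta$.

From now on, a token at position $i$ at time $t$ is described by $\xi=i-t$, taken in $(-L/2,L/2]$. A move of length $0$, $1$ or $2$ changes $\xi$ by $-1$, $0$ or $1$. Let $g(\xi)=2$ if $-2w\le\xi<0$ or $2w<\xi<4w$, and $g(\xi)=1$ otherwise. The *lead* token of a state is the one with smallest $|\xi|$, with ties broken by a fixed rule.

The *plan* is the following pair of time-dependent policies. Both players name the lead token and the gear $g(\xi)$. The maximizer's window is $\{|\xi|<4w\}$ at the next time. The minimizer names no target. In the coordinates $\xi$, the plan gives a time-homogeneous chain, whose matrix we call $Q$.

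Define
$$F(j)=\begin{cases}\theta^{w-j}/w^2,&0\le j\le w,\\(j-w+1)^2/w^2,&j\ge w,\end{cases}$$
$$\Phi(\xi)=\min\{1,F(|\xi|)\},\qquad\Psi(\xi)=\min\{1,F((4w-|\xi|)^+)\}.$$
For a state $x$, let $\Phi(x)$ be the minimum of $\Phi$ over its tokens, and let $\Psi(x)\le2$ be the sum of $\Psi$ over them. If $\Phi(x)<1$, then some token has $|\xi|<2w$, and so $\Psi(x)\ge1$.

**Lemma 4.3**

*(a) A move in gear $g(\xi)$ increases each of $\Phi(\xi)$ and $\Psi(\xi)$ by at most $F(0)$ in expectation. A free move increases each by at most $\alpha$.*

*(b) If the minimizer follows the plan, the expected increase of $\Phi(x_t)$ in one step is at most $\theta^w$, plus $\alpha$ if the maximizer deviates.*

*(c) If the maximizer follows the plan, the expected increase of $\Psi(x_t)$ in one step is at most $\theta^w$, plus $\alpha$ if the minimizer deviates, plus $2\zeta$ if she names a target.*

**Proof:** With $d_j=F(j+1)-F(j)$, direct calculation gives
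$$\theta F(j+1)\le F(j),\qquad\theta d_j\le d_{j-1},\qquad d_j-d_{j-1}\le3/w^2,\qquad2d_0\le3/w^2 .$$
For (a), only points where the function is below $1$ matter, and there we may ignore the truncation. The last two inequalities bound the increase under a free move by $4\rho\cdot3/w^2=\alpha$.

In gear $2$, the argument $j\ge1$ of $F$ rises by one with probability $4\rho$ and otherwise falls by one. The expected change is nonpositive because $4\rho\le(1-4\rho)\theta$. In gear $1$, the argument can rise only from $0$ to $1$, and this contributes at most $4\rho F(1)\le F(0)$.

For (b), the lead token survives the step. Its coordinate is unchanged by a split, and otherwise (a) applies to it.

For (c), the same is true of the token that the minimizer names. A newly created token adds $F(0)$. An unnamed token at $\eta$ survives only with probability $4\rho$, and $4\rho\Psi(\eta-1)\le\Psi(\eta)$. A reset adds at most $2\zeta$ in expectation. Since $2F(0)\le\theta^w$, the claim follows. ∎

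**Theorem 4.2** *Let $\rho\le1/20$ and $\tau\ge K$. There are a game satisfying Assumption 2.1 and a sequence of pure stationary pairs, with matrices $P_1,P_2,\dots$, such that $\delta(P_1\cdots P_n)\ge1/2$ for all $n\le\rho^{-\tau/K}$.*

**Proof:** Follow the plan, and let $n\le H_0$. From the single $\xi=0$, Lemma 4.3(b) gives $\Pr(\Phi(x_n)=1)\le F(0)+n\theta^w\le0.02$. From the single $\xi=L/2$, Lemma 4.3(c) gives $\Pr(\Phi(x_n)<1)\le E\Psi(x_n)\le0.02$. Hence
$$\delta(Q^n)\ge1/2\quad\text{for }n\le H_0,\tag{6}$$
and $H_0\ge\rho^{-w/3}/100\ge\rho^{-\tau/K}$. ∎

### 4.4 Time-varying cost

In Game II, the presence of a token near $\xi=0$ is a bit of memory. The minimizer alone can keep it on, and the maximizer alone can keep it off, for about $\tau^2/\rho$ steps. Together they can keep it for about $H_0$ steps. We use fines to enforce this cooperation, and we make the minimizer set the bit before she learns whether it will be useful.

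**Theorem 4.3** *Let $\rho\le1/20$ and $\tau\ge K$. There is a transition law satisfying Assumption 2.1 for which, for every $H\ge1$,*
$$R(H)\ge K^{-1}\min\Big\{1,\frac{\tau^2}{\rho H}\Big\}\exp(-\rho^{\tau/K}H).$$

**Proof:** We use the game of Section 4.3 and draw the costs at random, in independent episodes. We bound from below the expected cost of any $H$-horizon controller against a maximizer who follows the plan. We bound $EV_0^*$ from above by exhibiting a policy for a minimizer who knows all the costs. The difference is a lower bound on the regret.

A *fine* adds $1/2$ to the cost when imposed on the minimizer, and subtracts $1/2$ when imposed on the maximizer.

*Case 1: $H\le H_0$.* Let $D=\lceil1/(200\alpha)\rceil$, so that $\alpha D\le0.01$, $5\le\zeta D\le10$ and $D\ge\tau^2/(K\rho)$. Let $u=D/200$. Each episode has a fair bit $\sigma\in\{0,1\}$ and four phases.

| Phase | Length | Running cost | Fines |
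|---|---|---|---|
| Choice | $D$ | $0$ | None |
| Rent | $D$ | $\Psi(x)/200$ | Minimizer, for naming a target |
| Wait | $H$ | $0$ | Either player, for deviating from the plan |
| Prize | $D$ | $-\sigma\Psi(x)/100$ | Minimizer, for naming a target |

All costs lie in $[-1,1]$.

Consider an $H$-horizon controller, and let $Z$ be the number of her fines in the episode. The states in the rent phase are independent of $\sigma$, since the prize phase is still beyond her horizon. Pair the $i$th rent step $t$ with the $i$th prize step $t'$. Their expected running costs add up to
$$\frac{1}{200}E[\Psi(x_t)-\Psi(x_{t'})\mid\sigma=1].$$
By Lemma 4.3(c),
$$E[\Psi(x_{t'})-\Psi(x_t)\mid\sigma=1]\le4\alpha D+H\theta^w+3\zeta E[Z\mid\sigma=1].$$
So the expected running cost of the episode is at least $-0.05u-0.15E[Z\mid\sigma=1]$. Her expected fines are at least $E[Z\mid\sigma=1]/4$. Her expected cost is therefore at least $-0.05u$ per episode.

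Now let the minimizer know $\sigma$, and let the maximizer and the initial state of the episode be arbitrary. She will name only singles as targets. Then the probability of a pair at time $t+1$ is at most $q$ plus one fifth of that at time $t$. It is therefore at most $0.01$ during the rent phase.

If $\sigma=1$, she follows the plan, except that she names the target $\xi=0$ throughout the choice phase. In that phase, $E\Phi(x_{t+1})\le(1-\zeta)E\Phi(x_t)+2\alpha$. Let $Z'$ count the maximizer's fines. By Lemma 4.3(b), during the prize phase
$$E\Phi(x_t)\le e^{-5}+6\alpha D+H\theta^w+\alpha EZ'\le0.08+\alpha EZ'.$$
As $\Psi\ge1-\Phi$, her expected cost is at most
$$1.01u-2u(0.92-\alpha EZ')-EZ'/2\le-0.83u .$$

If $\sigma=0$, she names the target $\xi=L/2$ throughout the choice phase. During the first two phases she keeps naming the same token, switching to the new one at each reset, with gear $g(\xi)$. Afterwards she follows the plan. By Lemma 4.3(a), her token satisfies $E\Psi(\xi)\le e^{-5}+F(0)+2\alpha D\le0.04$ during the rent phase. Allowing for pairs, her expected cost is at most $0.05u$.

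On average she pays at most $-0.39u$ per episode. The gap is at least $u/3$, so
$$R(H)\ge\frac{D}{600(3D+H)}\ge K^{-1}\min\Big\{1,\frac{\tau^2}{\rho H}\Big\}.$$

*Case 2: $H>H_0$.* Let $r$ be the spectral radius of $Q$ on functions modulo constants, a space of dimension $d<L^2$. We bound $r$ by a standard use of the Cayley–Hamilton theorem (cf. [4]). Put $m=\lfloor H_0/d\rfloor$. The $k$th coefficient of the characteristic polynomial of $Q^m$ has absolute value at most $\binom dkr^{mk}$, and all powers of $Q$ have norm at most one. With (6), this gives
$$1/2\le\delta(Q^{md})\le(1+r^m)^d-1 .$$
Thus $r^m\ge1/(3d)$, and so $r\ge\exp(-\theta^{w/2})$ for large $L$. Since $\delta(Q^H)\ge r^H$, there are states $z_1,z_{-1}$ and a function $f$ with $|f|\le1$ such that
$$Q^Hf(z_{-1})-Q^Hf(z_1)\ge2r^H .$$

Let $\kappa=\rho^{4\tau}/(128\tau)$. An episode now has a fair sign $\sigma=\pm1$. It consists of one choice step, $H$ waiting steps, and one step with running cost $\sigma\kappa f(x)$. Every deviation from the plan is fined, except that naming a target at the choice step is free.

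For an $H$-horizon controller, the state $x$ after the choice step is independent of $\sigma$, so $E[\sigma\kappa Q^Hf(x)]=0$. After $k$ waiting steps, evaluate $\sigma\kappa Q^{H-k}f$ at the current state. Its conditional mean is unchanged by a step that follows the plan. A deviation lowers it by at most $2\kappa$, which is less than the fine. So her expected cost per episode is nonnegative.

A minimizer who knows $\sigma$ names the target $z_\sigma$ at the choice step and otherwise follows the plan. Suppose the maximizer follows the plan too. By (3), the expected remaining cost, as a function of the state, always has span at most
$$2\kappa\sum_{k\ge0}\delta_k=64\tau\rho^{-4\tau}\kappa=1/2 .$$
No deviation gains him more than its fine, so by backward induction the plan is his best reply. The state before the choice step is then independent of $\sigma$. The expected cost of the episode is
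$$\tfrac12\kappa\zeta\big(Q^Hf(z_1)-Q^Hf(z_{-1})\big)\le-\kappa\zeta r^H .$$

Hence $R(H)\ge\kappa\zeta r^H/(H+2)$. As $H>H_0$ and $L$ is large,
$$\ln\frac{H+2}{\kappa\zeta}\le K\ln H\le\frac{\sqrt H}{10}\le\theta^{w/2}H .$$
We conclude that $R(H)\ge\exp(-2\theta^{w/2}H)\ge\exp(-\rho^{\tau/K}H)$. ∎

The maximizer who causes this regret follows a policy fixed in advance. He needs no knowledge of the costs.

## 5 Implementation and Research Directions

The controller of Theorem 3.3 needs neither $\tau$ nor $\rho$. It solves one $H$-step subgame every $\lceil H/2\rceil$ steps, so on average it applies at most two dynamic programming operators per step, whatever the horizon. If the subgame is instead solved afresh at every step, the same proof bounds the regret per step by $4n_0\delta_{H-1}$. We have not determined whether that controller also attains the rate $\tau^2/(\rho H)$.

Our bounds match up to absolute constants, including those in the exponents, and the constants in Section 4 are very large. The examples use action sets that grow with $\tau$, and we do not claim that they are irreducible. Lower bounds for $1/20<\rho\le1/2$ would need a different construction. It would also be useful to identify queueing games whose structure permits a horizon of order $\tau$.

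Theorem 3.2 involves no costs, and its proof applies to any number of players. It may therefore help with the $N$-person question raised in [5]. The scale $\tau^2/\rho$ relies on the zero-sum identity (1), and we do not know of a substitute in that setting.
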